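# Bias and memory in transformations of cumulative hazard estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many survival parameters solve differential equations driven by cumulative hazards, and can be estimated by running the equation as a recursion over the event times. The Kaplan–Meier estimator arises in this way, and its bias is exponentially small. We ask which other parameters admit such a recursion. For analytic equations, only linear functionals of product integrals do, whatever smooth update rule and finite set of auxiliary variables we use. This follows from an exact count. The least number of variables that gives bias $O(n^{-p})$ near a given hazard is the rank $\rho_p$ of a family of differential operators, and $\rho_p$ increases strictly with $p$ for every other parameter. For example, a life expectancy ratio needs $p+2$ variables and a cumulative sensitivity needs $2p$. We also give an explicit recursion with bias $O(n^{-p})$ for all hazards, whose size is optimal in the worst case. For $p=2$ it stores only the estimate and its usual covariance estimate.

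## 1. Outline

Ryalen, Stensrud and Røysland [1] observed that the passage from the Nelson–Aalen to the Kaplan–Meier estimator extends to a large class of differential equations. They proved consistency and asymptotic normality of the resulting plugin estimators, and found a second recursion for the covariance. Tests based on these estimators are developed in [2].

These results do not address bias. The Kaplan–Meier estimator is unbiased apart from an error that occurs when the risk set empties, and so are other product-integral estimators [3, 4]. For a general parameter, the bias depends on which equation we use to describe it. Relative survival solves a linear equation, whose plugin estimator has exponentially small bias. If we instead estimate the two survival curves and divide, the bias is of order $1/n$. It is therefore natural to ask whether every parameter has a description that removes the bias, possibly with additional variables.

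We show that it does not, and determine how many variables each order of bias requires. Theorem 1 gives the exact number. Theorem 2 shows that this number is bounded only for product integrals. Theorem 3 gives an explicit estimator of any order with the same limit distribution as the plugin estimator.

Bias reduction to an arbitrary order is classical for smooth functionals of i.i.d. samples, by the jackknife [5] or by analytic corrections [6]. That work does not concern the size of a recursion in study time. Our methods are closer to realization theory. Fliess [7, 8] characterized the dimensions of bilinear and nonlinear realizations of an input–output map by its Hankel and Lie ranks; see also [9], and [10] for continuous stochastic inputs. Our $\rho_1$ is a version of the Lie rank, and our use of enveloping algebras and ordered exponentials comes from that theory. Gray, Duffaut Espinosa and Ebrahimi-Fard [11] showed that the iterated sums attached to a bilinear system obey a finite recursion, which parallels the easy direction of Theorem 2. Lie algebras have also been used to rule out exact finite-dimensional filters [12]. To our knowledge, the ranks $\rho_p$ for $p\ge2$, their relation to bias, and the resulting characterization of product integrals are new.

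## 2. Parameters

A *hazard vector* $\alpha=(\alpha^1,\dots,\alpha^k)$ consists of bounded, measurable, nonnegative functions on $[0,\mathcal T]$. Open sets of hazard vectors refer to the $L^1$ distance. Put $A^j_t=\int_0^t\alpha^j_s\,ds$ and $A^0_t=t$. We consider real parameters

$$
\theta_t=h(X_t),\qquad X_t=x_0+\sum_{j=0}^k\int_0^tF_j(X_s)\,dA^j_s. \tag{1}
$$

Here $x_0$ is known, and $h,F_0,\dots,F_k$ are real analytic on an open set $\Omega\subset\mathbb R^r$. We assume that the solution stays in $\Omega$ on $[0,\mathcal T]$ for every hazard vector.

### 2.1. Linear parameters

We call $\theta$ *linear of dimension $N$* if, for all hazard vectors,

$$
\theta_t=b(t)^\intercal W_t,\qquad W_t=w_0+\sum_{j=1}^k\int_0^tB_j(s)W_s\,dA^j_s, \tag{2}
$$

where $W_t\in\mathbb R^N$ and $b,B_j$ are analytic functions of time. Thus $\theta_t$ is a linear functional of the product integral $\prod_{s\le t}(I+\sum_jB_j(s)\,dA^j_s)$. A linear $ds$ term can be absorbed by variation of constants. Survival, relative survival, restricted mean survival, the life expectancy difference and cumulative incidence are all linear, by the equations in [1].

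### 2.2. Life expectancy ratio

Let $S_j=e^{-A^j}$ and $R_j(t)=a+\int_0^tS_j(s)\,ds$ for two groups, and put $\theta=R_1/R_2$. We take $a>0$, since the ratio is singular at time zero when $a=0$. Then $\theta$ compares restricted mean ages at death among people who enter at age $a$.

### 2.3. Cumulative sensitivity

Let $A^1$ and $A^2$ be the cumulative hazards of disease after a positive and a negative screening test. The proportion who tested positive, among those diseased by time $t$, is

$$
\theta=\frac{a_0-a_1S_1}{1-a_1S_1-a_2S_2}. \tag{3}
$$

Here $a_0$ is the probability of a positive test, and $a_1,a_2$ are the probabilities of being initially free of disease with a positive and a negative test, respectively. We treat these as known, with $a_0>a_1>0$ and $a_2>0$.

## 3. Recursive estimators

We observe $\ell$ independent groups of $n$ independent individuals. Cause $j$ acts in group $\kappa(j)$ with hazard $\alpha^j$, and causes in the same group compete. Group $i$ is subject to independent right censoring with a bounded hazard $\alpha^{k+i}$, and we put $\kappa(k+i)=i$.

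For $1\le e\le k+\ell$, let $N^e$ count the exits of type $e$. Let $Y^i_t$ be the number left in group $i$ after time $t$, so that $N^e$ has intensity $\alpha^e_tY^{\kappa(e)}_{t-}$. The Nelson–Aalen estimators are $\hat A^j_t=\int_0^t dN^j_s/Y^{\kappa(j)}_{s-}$, and $\hat A^0_t=t$. The plugin estimator of [1], with the time integral computed exactly, is $h(\hat X_t)$, where

$$
\hat X_t=x_0+\sum_{j=0}^k\int_0^tF_j(\hat X_{s-})\,d\hat A^j_s. \tag{4}
$$

We allow much more general recursions. Throughout, $\epsilon=1/n$.

**Definition 1.** An estimator is *recursive with $d$ variables* if $\hat\theta_t=g(\xi_t,\epsilon)$, where $\xi_t=(t,Z_t,Y_t/n)$ and $Z_t\in\mathbb R^d$ solves

$$
Z_t=z_0+\int_0^tH_0(\xi_s,\epsilon)\,ds+\epsilon\sum_{e=1}^{k+\ell}\int_0^tH_e(\xi_{s-},\epsilon)\,dN^e_s. \tag{5}
$$

The functions $g,H_0,\dots,H_{k+\ell}$ of $(t,z,y,\epsilon)$ are fixed, and are $C^\infty$ on an open set containing $(\xi_0,0)$.

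Time, sample size and the current numbers at risk are not counted as variables. The definition includes the plugin estimator for every description of $\theta$, with $H_j=F_j/y_{\kappa(j)}$. It also includes smooth corrections based on recursively estimated variances.

To ensure that expectations exist, we set $\hat\theta=0$ once the process leaves its domain or explodes, and truncate $\hat\theta$ at $\pm n$. We say that a bias bound holds *on a set of hazard vectors* if $E\hat\theta_t-\theta_t$ satisfies it for each vector in the set, each choice of censoring hazards and each $t\le\mathcal T$. No uniformity is required.

Let $V_j=F_j\cdot\nabla$, and let $\mathcal O$ be the smallest vector space of functions that contains $h$ and is stable under $V_0,\dots,V_k$. For a differential operator $P$, write $\langle P\rangle$ for the functional $f\mapsto Pf(x_0)$ on $\mathcal O$.

**Definition 2.** *Brackets* and their degrees are generated by two rules.

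1. For $1\le j\le k$ and $m\ge1$, the power $V_j^m$ is a bracket of degree $m$.
2. If $P,Q$ are brackets of degrees $m,m'$, then $[P,Q]$ is a bracket of degree $m+m'-1$, and $[V_0,P]$ is a bracket of degree $m$.

Let $\mathfrak g_p$ be the span of the brackets of degree at most $p$, and put $\rho_p=\dim\langle\mathfrak g_p\rangle$.

Operators in $\mathfrak g_p$ have order at most $p$ and kill constants. Hence $\rho_p\le\binom{r+p}{p}-1$.

We can now state the main results. Proofs are in the Appendix.

**Theorem 1.** *Let $p\ge1$.*

*(i) A recursive estimator with bias $o(n^{1-p})$ on a nonempty open set of hazard vectors has at least $\rho_p$ variables.*

*(ii) Every smooth hazard vector has a neighbourhood on which some recursive estimator with $\rho_p$ variables has bias $O(n^{-p})$.*

**Theorem 2.** *If $\rho_{p+1}=\rho_p$ for some $p\ge1$, then $\theta$ is linear of dimension at most $(p+1)^{\rho_1}$. Moreover, the following are equivalent.*

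*(i) The parameter is linear.*

*(ii) It has a description (1) whose plugin estimator has exponentially small bias for all hazard vectors.*

*(iii) For some $d$, a recursive estimator with $d$ variables has bias $o(n^{-d})$ on a nonempty open set of hazard vectors.*

**Remark 1.** Suppose that (1) has no redundant variables, in the sense that $r=\rho_1$. If its plugin estimator has bias $o(1/n)$, then $\rho_2=\rho_1$ by Theorem 1. So the parameter is already linear, of dimension at most $2^r$.

The estimator in Theorem 1(ii) depends on the chosen neighbourhood. We next construct one that does not. Its variables are $z=(z_\beta)$, indexed by $\beta\in\mathbb N^r$ with $1\le|\beta|\le p$. Those with $|\beta|=1$ are the coordinates of a point $x\in\Omega$, which starts at $x_0$. The others start at zero and play the role of cumulants. With $\partial$ denoting differentiation in $x$, put

$$
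\mathcal K(w)=\sum_{2\le|\beta|\le p}z_\beta w^\beta,\qquad
\mu_zf=\exp\big(\epsilon^{-1}\mathcal K(\epsilon\partial)\big)f(x), \tag{6}
$$

$$
\tilde F_j=\exp\Big(\epsilon^{-1}\big(\mathcal K(w+\epsilon\partial)-\mathcal K(w)\big)\Big)F_j(x).
$$

These exponentials are formal power series in $\epsilon$ and $w$. Define the components of $H_0,\dots,H_k$ by

$$
\sum_\beta H_{0,\beta}w^\beta=w\cdot\tilde F_0,\qquad
\sum_\beta H_{j,\beta}w^\beta=\log\Big(1+\frac{w\cdot\tilde F_j}{y_{\kappa(j)}}\Big), \tag{7}
$$

keeping on the right only the terms $w^\beta\epsilon^i$ with $|\beta|+i\le p$. Make no update at censoring times. Let $g$ be the series $\mu_zh$ truncated after the term in $\epsilon^{p-1}$.

**Theorem 3.** *This estimator has $\binom{r+p}{p}-1$ variables and bias $O(n^{-p})$ for all hazard vectors. Furthermore,*

$$
\sup_{t\le\mathcal T}|\hat\theta_t-h(\hat X_t)|=O_P(1/n).
$$

The limit distribution and asymptotic confidence intervals of the plugin estimator therefore carry over.

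## 4. Recursive estimator examples

### 4.1. Removing the first-order bias

For $p=2$, write $\mathcal K(w)=-\frac12w^\intercal\Sigma w$ and $\Sigma:\nabla^2=\sum_{a,b}\Sigma_{ab}\partial_a\partial_b$. Then (7) gives

$$
\begin{aligned}
dx&=\sum_{j=0}^k\Big(F_j-\frac1{2n}\Sigma:\nabla^2F_j\Big)\,d\hat A^j,\\
d\Sigma&=\sum_{j=0}^k\big(\nabla F_j\,\Sigma+\Sigma\,\nabla F_j^\intercal\big)\,d\hat A^j+n\sum_{j=1}^kF_jF_j^\intercal\,d[\hat A^j],
\end{aligned}
$$

with integrands evaluated at left limits, and $\hat\theta=h(x)-\frac1{2n}\Sigma:\nabla^2h(x)$. The second equation is the covariance recursion of [1, Theorem 2]. Feeding it back into the first reduces the bias to $O(n^{-2})$ without further storage.

### 4.2. Functions of the cumulative hazards

Suppose that $\theta_t=h(A^1_t,\dots,A^k_t)$. The mixed variables $z_\beta$ then stay at zero, so Theorem 3 needs only $kp$ variables. The estimator is

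$$
\exp\Big(\sum_{j=1}^k\sum_{m=2}^p\frac{(-1)^{m-1}}m\,\Pi_{jm}\,\partial_j^m\Big)h(\hat A_t),
\qquad \Pi_{jm}=\sum_{s\le t}(\Delta\hat A^j_s)^m, \tag{8}
$$

where $\Pi_{jm}$ counts as order $\epsilon^{m-1}$ in the truncation.

Here $\mathfrak g_p$ is spanned by the operators $\partial_j^m$ with $m\le p$, and $\mathcal O$ is spanned by the derivatives of $h$. Thus, for $P\in\mathfrak g_p$, we have $\langle P\rangle=0$ exactly when $Ph$ vanishes near the origin. For $k=1$ it follows that $\rho_p=p$ for all $p$, unless $h$ solves a homogeneous linear differential equation with constant coefficients. The exponent $d$ in Theorem 2(iii) is therefore sharp.

### 4.3. Life expectancy ratio

We have $V_j=-S_j\partial_{S_j}$ and $V_0=E_1+E_2$, where $E_j=S_j\partial_{R_j}=[V_0,V_j]$. Hence

$$
\mathcal O=\operatorname{span}\{R_1,S_1\}\otimes\operatorname{span}\{S_2^i/R_2^{i+1}:i\ge0\}.
$$

Each bracket acts on one group only. Those for group 1 give the full two-dimensional dual of the first factor, tensored with evaluation on the second.

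For group 2, an operator of order at most $p$, evaluated at $(S_2,R_2)=(1,a)$, sends $S_2^i/R_2^{i+1}$ to $a^{-i}$ times a polynomial in $i$ of degree at most $p$. The brackets $E_2,V_2,\dots,V_2^p$ span all such polynomials, and so give $p+1$ dimensions.

The two spaces of functionals meet in the multiples of evaluation at $x_0$. Therefore $\rho_p=p+2$.

### 4.4. Cumulative sensitivity

Let $P$ be a nonzero combination of powers of $V_1$ and $V_2$, with highest-order part $c_1V_1^m+c_2V_2^m$. Apply it to (3), and multiply by the $(m+1)$th power of the denominator. On the line $a_1S_1+a_2S_2=1$, the result is

$$
(-1)^mm!\,(a_0-a_1S_1)\big(c_1(a_1S_1)^m+c_2(a_2S_2)^m\big).
$$

This does not vanish identically on the line, so the rational function $Ph$ is nonzero. Thus $\rho_p=2p$, and (8) is optimal.

### 4.5. Extreme cases

The number of variables in Theorem 3 cannot be reduced in general. Take one hazard, $x_0=0$, and

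$$
dX^i=-\lambda_iX^i\,dt+dA,\qquad h(x)=\prod_{i=1}^r(1+x_i)^{-1},
$$

where the $\lambda_i>0$ are linearly independent over $\mathbb Q$. Then $V_1^m=(\sum_i\partial_i)^m$ and $[V_0,\partial^\beta]=(\lambda\cdot\beta)\partial^\beta$. These eigenvalues are distinct, so $\mathfrak g_p$ contains every $\partial^\beta$ with $1\le|\beta|\le p$. All derivatives of $h$ lie in $\mathcal O$, and they are linearly independent. Hence $\rho_p=\binom{r+p}{p}-1$.

The dimension bound in Theorem 2 is also attained. For $\theta=(A^1\cdots A^r)^p$ we have $\rho_m=r\min(m,p)$. Let the hazards accumulate $a\in\mathbb R_+^r$ on one time interval and $b\in\mathbb R_+^r$ on the next. A description (2) would factor the kernel $\prod_i(a_i+b_i)^p$ through $\mathbb R^N$. This kernel has rank $(p+1)^r$, so $N\ge(p+1)^{\rho_1}$.

## 5. Performance

### 5.1. Attainable bias

If $\rho_p\le d<\rho_{p+1}$, then $d$ variables allow bias $O(n^{-p})$ near any smooth hazard vector, and do not allow $o(n^{-p})$. For $d\ge\rho_1$, the nonlinear examples give the following rates.

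| Parameter | $\rho_p$ | Best order of bias with $d$ variables |
|---|---|---|
| $h(A)$, not of the form (2) | $p$ | $n^{-d}$ |
| Life expectancy ratio | $p+2$ | $n^{-(d-2)}$ |
| Cumulative sensitivity | $2p$ | $n^{-\lfloor d/2\rfloor}$ |

In the first and last rows, a single estimator attains the rate for all hazard vectors. We do not claim that $\rho_p$ variables suffice for this in general. The rates are asymptotic, and we make no claim about mean squared error at a fixed sample size.

### 5.2. Randomized updates

Definition 1 uses only the aggregated counts. It excludes sample splitting and external randomness, and some such restriction is necessary. To show this, we adapt the idea of cancelling bias with complex noise, which Stefanski [13] used for functions of a normal mean.

At each event, draw an independent $\omega=2e^{i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/2\pi$ on $[-\pi,\pi]$. Multiply the Nelson–Aalen increment by $\omega$. Let $\tilde X$ solve (4) with these increments, using holomorphic extensions of $F_j$ and $h$ and the convention after Definition 1.

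**Proposition 1.** *The estimator $\operatorname{Re}h(\tilde X_t)$ has exponentially small bias for all hazard vectors.*

## Appendix: Proofs

The symbol $\equiv$ denotes equality modulo $\epsilon^p$, unless another modulus is given. Constants may depend on the hazards, but not on $n$.

### A.1. Proof of Theorem 1(i)

We first turn the bias assumption into an identity for the generator of the recursion. We then show that every bracket of degree at most $p$ is represented by a vector field in the $d$ variables $z$.

*Step 1: the generator.* For $e\ge1$, let $T_e$ act on functions of $(t,z,y,\epsilon)$ by the substitution

$$
z\mapsto z+\epsilon H_e,\qquad y_{\kappa(e)}\mapsto y_{\kappa(e)}-\epsilon.
$$

Put

$$
L_0=\partial_t+H_0\cdot\partial_z,\qquad L_e=y_{\kappa(e)}\,\epsilon^{-1}(T_e-1).
$$

While the hazards, including censoring, equal a constant vector $\nu$, the process $\xi$ is Markov with generator $L^\nu=L_0+\sum_e\nu^eL_e$. Put $V_e=0$ for $e>k$, and define $V^\nu$ in the same way. For a word $\sigma=e_1\cdots e_q$ in the letters $0,\dots,k+\ell$, write $L_\sigma=L_{e_1}\cdots L_{e_q}$, and likewise $V_\sigma$. We claim that

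$$
L_\sigma g(\xi_0,\epsilon)\equiv V_\sigma h(x_0)\quad\text{for every word }\sigma. \tag{9}
$$

Let the hazards equal $\nu_1,\dots,\nu_q$ on consecutive intervals of lengths $t_1,\dots,t_q$, starting at zero. Afterwards let them agree with a fixed member of the given open set. For small $t=\sum t_i$, the resulting hazard vector belongs to that set.

Choose a smooth cutoff $\chi\ge0$ with small compact support, equal to one near $\xi_0$. Leaving the region where $\chi=1$ before a sufficiently small time $t$ requires at least $cn$ jumps. The number of jumps is dominated by a Poisson variable of mean $Cnt$, so for small $t$ this event has exponentially small probability. Since $|\hat\theta|\le n$, we may replace $L^\nu$ by $\chi L^\nu$ and $g$ by $\chi g$.

We use the weak expansion argument of [14]. Taylor's formula expands $\chi L^\nu$ in powers of $\epsilon$. The coefficients are differential operators, and the leading one is a compactly supported vector field. For $f=\sum_{i<p}\epsilon^if_i$ with $f_i\in C_c^\infty$, the equations

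$$
\partial_sv\equiv\chi L^\nu v,\qquad v(0)=f,\qquad v=\sum_{i<p}\epsilon^iv_i,
$$

form a triangular system of transport equations. They have a smooth, compactly supported solution $v(s)=\mathcal P^\nu_sf$, which depends smoothly on any parameters in $f$. Dynkin's formula applied to $v(s-s',\xi_{s'})$ shows that $Ef(\xi_s)$ differs from $\mathcal P^\nu_sf$ by $O(\epsilon^p)$, uniformly in the starting point. By the Markov property,

$$
E\hat\theta_t=\mathcal P^{\nu_1}_{t_1}\cdots\mathcal P^{\nu_q}_{t_q}(\chi g)(\xi_0)+O(\epsilon^p),
$$

where $\chi g$ is replaced by its Taylor polynomial in $\epsilon$.

The first term on the right is a polynomial in $\epsilon$ of degree less than $p$. The bias is $o(\epsilon^{p-1})$, so this polynomial is the constant $\theta_t$. Differentiating once in each $t_i$ at zero gives

$$
L^{\nu_1}\cdots L^{\nu_q}g(\xi_0,\epsilon)\equiv V^{\nu_1}\cdots V^{\nu_q}h(x_0).
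$$

Comparing coefficients in $\nu_1,\dots,\nu_q$ proves (9).

*Step 2: an invariant ideal.* Pass to Taylor series at $(\xi_0,0)$, and let $\mathcal R$ be the ring of formal power series there. Let $\mathrm{ev}:\mathcal R\to\mathbb R[[\epsilon]]$ be evaluation at $\xi_0$. Define

$$
\mathcal N=\{f\in\mathcal R:\mathrm{ev}(L_\sigma f)\equiv0\text{ for all }\sigma\}.
$$

This space contains $\epsilon^p\mathcal R$ and is stable under each $L_e$. With $T_0=1$, we have

$$
L_e(ff')=(L_ef)(T_ef')+fL_ef'.
$$

Thus $L_\sigma(ff')$ is an $\mathcal R$-linear combination of terms $L_{\sigma'}f$. Since $\mathrm{ev}$ is multiplicative, $\mathcal N$ is an ideal.

Define a linear map $\iota:\mathcal O\to\mathcal R/\mathcal N$ by $\iota(V_\sigma h)=L_\sigma g$. It is well defined: if $\sum c_\sigma V_\sigma h=0$, then (9) for the words $\sigma'\sigma$ shows that $\sum c_\sigma L_\sigma g\in\mathcal N$. We have

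$$
L_e\,\iota=\iota\,V_e,\qquad \mathrm{ev}(\iota f)\equiv f(x_0). \tag{10}
$$

*Step 3: representing the brackets.* Call a derivation of $\mathcal R$ *admissible* if it preserves $\mathcal N$ and kills $t,y_1,\dots,y_\ell,\epsilon$. We show that each bracket $P$ of degree $m\le p$ has an admissible derivation $D_P$ with

$$
D_P\,\iota=\epsilon^{m-1}\iota\,P. \tag{11}
$$

Fix $1\le j\le k$. Let $c=k+\kappa(j)$ denote censoring in the same group, and abbreviate $y=y_{\kappa(j)}$. This is a unit of $\mathcal R$. The automorphism $T_c=1+\epsilon y^{-1}L_c$ preserves $\mathcal N$ and fixes every $\iota f$. The same holds for its inverse, which is a geometric series.

The automorphism $T_jT_c^{-1}$ fixes $t,y_1,\dots,y_\ell,\epsilon$. Hence

$$
K=\epsilon^{-1}(T_jT_c^{-1}-1)=y^{-1}(L_j-L_c)T_c^{-1}
$$

commutes with multiplication by functions of those variables. It preserves $\mathcal N$, and $K\iota f=y^{-1}\iota(V_jf)$ by (10).

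The logarithm of an automorphism that fixes $\epsilon$ and equals the identity modulo $\epsilon$ is a derivation. Therefore

$$
D=\epsilon^{-1}\log(T_jT_c^{-1})=\sum_{m\ge1}\frac{(-\epsilon)^{m-1}}mK^m
$$

is admissible. Similarly, $D'=y\epsilon^{-1}\log T_c$ is a derivation that preserves $\mathcal N$ and kills every $\iota f$. On functions that do not involve $z$, it acts as $-y\partial_y$. The derivations $(\operatorname{ad}D')^iD$ are consequently admissible, and

$$
\big((\operatorname{ad}D')^iD\big)\,\iota f=\sum_{m=1}^pm^i\,\frac{(-\epsilon)^{m-1}}{m\,y^m}\,\iota(V_j^mf).
$$

The matrix $(m^i)$, with $0\le i<p$ and $1\le m\le p$, is invertible. We can thus isolate each summand, and multiplication by $(-1)^{m-1}my^m$ gives (11) for $P=V_j^m$.

Commutators of admissible derivations with each other and with $L_0$ are admissible. Together with (10), this proves (11) for all brackets of degree at most $p$.

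*Step 4: counting variables.* Choose brackets $P_a$ of degrees $m_a\le p$ and functions $f_b\in\mathcal O$, for $1\le a,b\le\rho_p$, such that $P_af_b(x_0)=\delta_{ab}$. Let $g_b\in\mathcal R$ represent $\iota f_b$. An admissible derivation has the form $D=\sum_{i=1}^d(Dz_i)\partial_{z_i}$, so (10) and (11) give

$$
\epsilon^{m_a-1}\delta_{ab}\equiv\sum_{i=1}^d\mathrm{ev}(D_{P_a}z_i)\,\mathrm{ev}(\partial_{z_i}g_b).
$$

Put $\Lambda=\mathbb R[\epsilon]/(\epsilon^p)$. Let $M\subset\Lambda^{\rho_p}$ be generated by the $d$ columns of the matrix $(\mathrm{ev}(D_{P_a}z_i))$. The last display shows that $M$ contains $\epsilon^{p-1}\Lambda^{\rho_p}$. Applying rank–nullity to multiplication by $\epsilon$ on $M$, we obtain

$$
\rho_p\le\dim_{\mathbb R}\ker(\epsilon|_M)=\dim_{\mathbb R}M/\epsilon M\le d.\qquad\square
$$

### A.2. Two lemmas

The first lemma transfers relations at $x_0$ to the whole time interval. Let $\mathcal S$ be a vector space of analytic functions, or of analytic differential operators of order at most $m$. Write $\overline{\mathcal S}$ for the germs of the same kind at $x_0$ whose every finite jet is the jet of some element of $\mathcal S$.

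Jets of a given order form a finite-dimensional space. Hence $\overline{\mathcal S}$ is stable under integration over parameters. It is also stable under analytic continuation: a jointly analytic family with a connected parameter set lies in $\overline{\mathcal S}$ if its Taylor coefficients at one parameter value do. Directly from the definition,

$$
\overline{\mathfrak g}_m\overline{\mathcal O}\subset\overline{\mathcal O},\qquad
[\overline{\mathfrak g}_m,\overline{\mathfrak g}_{m'}]\subset\overline{\mathfrak g}_{m+m'-1},\qquad
\langle\overline{\mathfrak g}_m\rangle=\langle\mathfrak g_m\rangle.
$$

Also, $\langle P\rangle=0$ implies $Pf(x_0)=0$ for all $f\in\overline{\mathcal O}$.

For a given hazard vector, let $\phi_t$ be the flow of (1) from time zero, and put $\Phi_tf=f\circ\phi_t$.

**Lemma 1.** *We have $\Phi_th\in\overline{\mathcal O}$ and $\Phi_tV_j^m\Phi_t^{-1}\in\overline{\mathfrak g}_m$ for $1\le j\le k$ and $t\le\mathcal T$.*

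*Proof.* For zero hazards, these germs are $h_t=e^{tV_0}h$ and $V_j(t)^m$, where $V_j(t)=e^{tV_0}V_je^{-tV_0}$. They are analytic in $t$, and their Taylor coefficients at zero lie in $\mathcal O$ and $\mathfrak g_m$. This proves the claim in that case.

In general, replace $\alpha$ by $\lambda\alpha$. Both germs are analytic in $\lambda\in[0,1]$. By variation of constants, the coefficient of $\lambda^q$ in $\Phi_th$ is

$$
\sum_{j_1,\dots,j_q\ge1}\ \int_{0<s_1<\dots<s_q<t}V_{j_1}(s_1)\cdots V_{j_q}(s_q)\,h_t\;dA^{j_1}_{s_1}\cdots dA^{j_q}_{s_q}. \tag{12}
$$

For the operator, replace each $V_{j_i}(s_i)$ by $\operatorname{ad}V_{j_i}(s_i)$ and $h_t$ by $V_j(t)^m$. These coefficients lie in the required spaces, and we continue analytically to $\lambda=1$. $\square$

The second lemma bounds the bias of our two constructions. Fix the hazards and $t$. For $s\le t$, let $u_s(x)$ be the value of $h(X_t)$ when (1) is restarted from $x$ at time $s$. Then

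$$
u_t=h,\qquad u_0(x_0)=\theta_t,\qquad du_s=-\sum_{j=0}^kV_ju_s\,dA^j_s. \tag{13}
$$

Consider a recursion (5) with no updates at censoring times. Give each $z_i$ an integer weight $q_i\ge0$, and let $\bar z$ collect the variables of weight zero. Assume that the domain contains all $(s,z,y,0)$ with $s\in[0,\mathcal T]$, $y>0$ and $\bar z$ in an open set $\mathcal Z$.

Let $\mu_{s,z}=\sum_q\epsilon^q\mu^q_{s,z}$ be a formal series, where $\mu^q_{s,z}f$ is a finite linear combination of derivatives of $f$ at a point $x(s,\bar z)$. The point and the coefficients are assumed smooth.

**Lemma 2.** *Suppose that the following hold.*

*(a) At $\epsilon=0$, component $i$ of each $H_j$ is a polynomial of weighted degree at most $q_i$ in the variables of positive weight.*

*(b) At $\epsilon=0$, the weight-zero components of $H_0$ and $H_j$ are $G_0(s,\bar z)$ and $G_j(s,\bar z)/y_{\kappa(j)}$. The solution of $d\bar z_s=\sum_{j=0}^kG_j(s,\bar z_s)\,dA^j_s$ stays in $\mathcal Z$, with $x(s,\bar z_s)$ in the domain of $u_s$.*

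*(c) The functional $\mu_{0,z_0}$ is evaluation at $x_0$. For $\bar z$ in a tube around $\bar z_s$, the identities*

$$
\begin{aligned}
(\partial_s+H_0\cdot\partial_z)\mu_{s,z}f&\equiv\mu_{s,z}V_0f &&\pmod{\epsilon^p},\\
\mu_{s,z+\epsilon H_j}f&\equiv\mu_{s,z}\big(f+\epsilon V_jf/y_{\kappa(j)}\big) &&\pmod{\epsilon^{p+1}}
\end{aligned} \tag{14}
$$

*hold at $f=u_s$, with $f$ held fixed under $\partial_s$.*

*Then the estimator with $g=\sum_{q<p}\epsilon^q\mu^q_{s,z}h$ has bias $O(n^{-p})$ at time $t$.*

*Proof.* Choose $c>0$ such that $P(\min_iY^i_{\mathcal T}\le cn)$ is exponentially small. Choose $\eta>0$ such that the assumptions hold on the closed tube of radius $2\eta$. Let $\tau$ be the first time that one of the following occurs:

- some $Y^i_s\le cn$;
- $|\bar Z_s-\bar z_s|\ge\eta$;
- a variable of positive weight has modulus at least $R$.

There are at most $\ell n$ jumps. Up to $\tau$, setting $\epsilon=0$ inside the functions $H_j$ therefore changes the right side of (5) by at most $C_R\epsilon$. By (a), the variables of each positive weight then enter their own equations linearly, with coefficients bounded independently of $R$. The remaining terms involve lower weights only. Induction on the weight and Gronwall's inequality give a bound $R_0$ that does not depend on $R$, provided $C_R\epsilon\le1$. We take $R=R_0+1$, so the third event does not occur for large $n$.

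By (b) and Gronwall's inequality, $\sup_{s\le t\wedge\tau}|\bar Z_s-\bar z_s|$ is at most a constant times

$$
\epsilon+\sup_{s\le t\wedge\tau}\Big|\sum_{j=1}^k\int_0^sG_j(s',\bar Z_{s'-})\,d(\hat A^j-A^j)_{s'}\Big|.
$$

The stopped integral is a martingale whose jumps and predictable variation are $O(1/n)$. A real martingale starting at zero, with jumps at most $K$ and predictable variation at most $v$, exceeds $a$ in modulus with probability at most $2\exp\{-a^2/(2aK+2v)\}$; see [15]. Thus $P(\tau\le t)$ is exponentially small.

Put $\mu_s=\sum_{q\le p}\epsilon^q\mu^q_{s,Z_s}$. Up to $\tau$, all arguments lie in a compact set, so the Taylor remainders in (14) are uniform. Combining (13) and (14), and summing over the jumps, gives

$$
\mu_{t\wedge\tau}u_{t\wedge\tau}=\theta_t+\sum_{j=1}^k\int_0^{t\wedge\tau}\mu_{s-}V_ju_s\,d(\hat A^j-A^j)_s+O(\epsilon^p).
$$

The integral has mean zero. The left side is bounded, and equals $\hat\theta_t+O(\epsilon^p)$ on $\{\tau>t\}$. Taking expectations proves the lemma. $\square$

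### A.3. Proof of Theorem 1(ii)

Let $\alpha^\circ$ be the given smooth hazard vector, and let $\Phi_s$ refer to its flow. Put $d=\rho_p$. Choose brackets $P_1,\dots,P_d$ of degrees $q_i+1\le p$ such that, for every $m\le p$, the $\langle P_i\rangle$ with $q_i<m$ form a basis of $\langle\mathfrak g_m\rangle$. Give $z_i$ weight $q_i$, start at $z_0=0$, and define

$$
\Gamma=e^{\epsilon^{q_1}z_1P_1}\cdots e^{\epsilon^{q_d}z_dP_d},\qquad \mu_{s,z}f=(\Gamma\Phi_sf)(x_0).
$$

A factor of weight zero is composition with the flow of a vector field. The other factors are formal series in $\epsilon$.

Choose a ball $\mathcal B$ around $x_0$ on whose closure the flow of (1) exists up to $\mathcal T$ for all hazards near $\alpha^\circ$. Choose a ball $\mathcal Z$ around zero so small that the flows in $\Gamma$ keep $x_0$ inside $\mathcal B$.

Consider the operators

$$
Q_i=(\partial_{z_i}\Gamma)\Gamma^{-1},\qquad
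Q_{jm}=\epsilon^{m-1}\,\Gamma\Phi_sV_j^m\Phi_s^{-1}\Gamma^{-1}\quad(1\le m\le p).
$$

The first is the conjugate of $\epsilon^{q_i}P_i$ by the first $i-1$ factors of $\Gamma$. Conjugation by factor $l$ has the expansion $\exp(\epsilon^{q_l}z_l\operatorname{ad}P_l)$. Lemma 1 and analytic continuation in $\bar z$ therefore show that the coefficient of $\epsilon^q$ in either operator belongs to $\overline{\mathfrak g}_{q+1}$.

As a polynomial in the variables of positive weight, this coefficient is homogeneous of weight $q-q_i$ for $Q_i$, and of weight $q-m+1$ for $Q_{jm}$. Negative weight means that it vanishes.

Expanding the coefficients with $q<p$ in our basis gives

$$
\langle Q_i\rangle\equiv\sum_lC_{li}\,\epsilon^{q_l}\langle P_l\rangle,\qquad
\langle Q_{jm}\rangle\equiv\sum_lb^l_{jm}\,\epsilon^{q_l}\langle P_l\rangle.
$$

Here $C$ and $b_{jm}$ are polynomials in $\epsilon$ with smooth coefficients, because the coefficient of $\epsilon^q$ involves only those $P_l$ with $q_l\le q$. At $\epsilon=0$, the entry $C_{li}$ has weight $q_l-q_i$, and $b^l_{jm}$ has weight $q_l-m+1$.

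Thus $C|_{\epsilon=0}$ is block triangular. Its diagonal blocks depend only on $\bar z$, and are identities at $\bar z=0$. After shrinking $\mathcal Z$, the vector $a_{jm}=C^{-1}b_{jm}$ is smooth near $\epsilon=0$. At $\epsilon=0$, its $i$th component is a homogeneous polynomial of weight $q_i-m+1$. By construction,

$$
\langle Q_{jm}\rangle\equiv\sum_ia^i_{jm}\langle Q_i\rangle. \tag{15}
$$

Let $\mathcal F_s$ consist of the functions $f$ for which $\Phi_sf$ is analytic on $\mathcal B$ and has its germ in $\overline{\mathcal O}$. By Lemma 1, this class is stable under $V_1,\dots,V_k$. It contains $u_s$ when $\alpha$ is near $\alpha^\circ$. Indeed, $\Phi_su_s$ is $h$ composed with the flow that uses $\alpha^\circ$ before $s$ and $\alpha$ afterwards, so Lemma 1 applies to it.

For $f\in\mathcal F_s$, continuation in $\bar z$ shows that the coefficients of $\Gamma\Phi_sf$ lie in $\overline{\mathcal O}$. Applying (15) to this series gives

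$$
(a_{jm}\cdot\partial_z)\,\mu_{s,z}f\equiv\epsilon^{m-1}\mu_{s,z}V_j^mf. \tag{16}
$$

Now put $H_0=-\sum_j\alpha^{\circ j}_sa_{j1}$. Since $\partial_s\Phi_s=\Phi_s(V_0+\sum_j\alpha^{\circ j}_sV_j)$, the first identity in (14) follows from (16).

For the jumps, let $z\mapsto z+\epsilon H_j$ be the time-one flow, at fixed $s,y,\epsilon$, of

$$
D_j=\epsilon\sum_{m=1}^p\frac{(-1)^{m-1}}{m\,y_{\kappa(j)}^m}\;a_{jm}\cdot\partial_z.
$$

By (16),

$$
D_j\,\mu_{s,z}f\equiv\mu_{s,z}\log\big(1+\epsilon V_j/y_{\kappa(j)}\big)f\pmod{\epsilon^{p+1}}.
$$

We may iterate this identity because $\mathcal F_s$ is stable under $V_j$. Summing the exponential series gives the second identity in (14).

The weights of $a_{jm}$ give condition (a) of Lemma 2. They also show that only $m=1$ contributes to the weight-zero components at $\epsilon=0$. The equation in (b) is thus

$$
d\bar z_s=\sum_{j=1}^kG_j(s,\bar z_s)\,(\alpha^j_s-\alpha^{\circ j}_s)\,ds.
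$$

Its solution stays in $\mathcal Z$ when $\alpha$ is close to $\alpha^\circ$ in $L^1$, whatever the censoring hazards. Lemma 2 completes the proof. $\square$

### A.4. Proof of Theorem 2

*Step 1: a finite-dimensional space.* Let $U_m$ be the span of the products of at most $m$ elements of $\mathfrak g_1$, with $U_0=\mathbb R$. Put $U=\bigcup_mU_m$, $M_m=\langle U_m\rangle$ and $M=\langle U\rangle$. The inclusions $[U_m,U_{m'}]\subset U_{m+m'-1}$ and $[V_0,U_m]\subset U_m$ imply $\mathfrak g_m\subset U_m$.

Since $U\mathcal O\subset\mathcal O$, the relation $\langle P\rangle=0$ implies $\langle PQ\rangle=0$ for every $Q\in U$. Moreover, reordering a product of $m$ elements of $\mathfrak g_1$ changes it by an element of $U_{m-1}$. Hence

$$
\langle E_1\rangle\cdots\langle E_m\rangle\longmapsto\langle E_1\cdots E_m\rangle\bmod M_{m-1}
$$

is a well-defined graded surjection from the symmetric algebra of $\langle\mathfrak g_1\rangle$ onto $\bigoplus_mM_m/M_{m-1}$. The same two facts show that its kernel $I$ is an ideal. The symmetric algebra is a polynomial ring in $\rho_1$ variables.

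Suppose that $\rho_{p+1}=\rho_p$, so that $\langle\mathfrak g_{p+1}\rangle\subset M_p$. For $j\ge1$ and $j_1,\dots,j_q\ge0$, consider the formal series

$$
E(s)=e^{s_1\operatorname{ad}V_{j_1}}\cdots e^{s_q\operatorname{ad}V_{j_q}}V_j.
$$

Its coefficients lie in $\mathfrak g_1$. The power $E(s)^{p+1}$ is obtained by applying the same exponentials to $V_j^{p+1}$, so its coefficients lie in $\mathfrak g_{p+1}$. It follows that every coefficient of $\langle E(s)\rangle^{p+1}$, with the power now taken in the polynomial ring, lies in the homogeneous component $I_{p+1}$.

Let the linear form $\psi:\langle\mathfrak g_1\rangle\to\mathbb C$ be a common zero of $I_{p+1}$. Then $\psi(\langle E(s)\rangle)^{p+1}=0$ in $\mathbb C[[s]]$, and so $\psi(\langle E(s)\rangle)=0$. By the Jacobi identity, the coefficients of all the series $E(s)$ span $\mathfrak g_1$. Therefore $\psi=0$.

The forms in $I_{p+1}$ thus have no nontrivial common complex zero, and the same is true of $\rho_1$ generic combinations of them. Such combinations form a regular sequence, whose quotient ring has dimension $(p+1)^{\rho_1}$ by Bézout's theorem. We conclude that

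$$
N:=\dim M\le(p+1)^{\rho_1}.
$$

*Step 2: the linear equation.* Choose $Q_1,\dots,Q_N\in U$ giving a basis of $M$. Define $J:\overline{\mathcal O}\to\mathbb R^N$ by $Jf=(Q_if(x_0))_i$. This map is onto.

If $Jf=0$, then $Qf(x_0)=0$ for all $Q\in U$. Hence $J(Ef)=0$ for $E\in\mathfrak g_1$, and also for $E\in\overline{\mathfrak g}_1$, since only a finite jet of $E$ is involved. With $V_j(t)$ and $h_t$ as in Lemma 1, there are therefore matrices $B_j(t)$ and a vector $w_0$ such that

$$
JV_j(t)f=B_j(t)^\intercal Jf,\qquad f(x_0)=w_0^\intercal Jf\qquad(f\in\overline{\mathcal O}).
$$

The functions $B_j(t)$ and $b(t)=Jh_t$ are analytic. At $x_0$, the integrand in (12) equals

$$
b(t)^\intercal B_{j_q}(s_q)\cdots B_{j_1}(s_1)w_0.
$$

For hazards $\lambda\alpha$, the parameters (1) and (2) thus have the same Taylor series at $\lambda=0$. Both are analytic on $[0,1]$, so they agree at $\lambda=1$. This proves the first assertion.

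*Step 3: the equivalence.* Suppose that (i) holds. With time as an extra coordinate, (2) has the form (1). The function $u_s$ is linear in $W$, so by (13) its value along the plugin recursion is a martingale until a risk set empties. Stop when some $Y^i\le cn$. The stopped martingale is bounded, and for small $c$ stopping has exponentially small probability. This is the classical argument of [3, 4], and proves (ii).

A plugin estimator is recursive, so (ii) implies (iii).

Finally, (iii) and Theorem 1(i) give $\rho_{d+1}\le d$. If $\rho_1\ge1$, two consecutive terms of $\rho_1\le\dots\le\rho_{d+1}$ must agree, so $\theta$ is linear. If $\rho_1=0$, then $M=M_0$, and Step 2 applies directly. $\square$

### A.5. Proof of Theorem 3

We apply Lemma 2 to (6), giving $z_\beta$ weight $|\beta|-1$. At $\epsilon=0$ we have $\tilde F_j=F_j(x+\nabla\mathcal K(w))$ as a formal series. The coefficient of $w^\beta$ in $(w\cdot\tilde F_j)^m$ then has weight $|\beta|-m$, which gives (a). Condition (b) holds with $G_j=F_j$ and $\bar z_s=X_s$.

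Each coefficient of $\epsilon$ in (14) is a relation among finitely many derivatives of $f$ at $x$. It suffices to check these relations on the functions $f_v(x)=e^{v\cdot x}$. With $w=\epsilon v$, (6) gives

$$
\log\mu_zf_v=\epsilon^{-1}\sum_{1\le|\beta|\le p}z_\beta w^\beta,\qquad
\frac{\mu_zV_jf_v}{\mu_zf_v}=v\cdot\tilde F_j.
$$

The terms dropped in (7) are multiples of $\epsilon^{p+1}$ after this substitution. A jump of type $j$ therefore changes $\log\mu_zf_v$ by

$$
\sum_\beta H_{j,\beta}w^\beta\equiv\log\big(1+\epsilon\,v\cdot\tilde F_j/y_{\kappa(j)}\big)\pmod{\epsilon^{p+1}}.
$$

Between jumps, its derivative is $\epsilon^{-1}\sum_\beta H_{0,\beta}w^\beta\equiv v\cdot\tilde F_0$. These are the identities (14), so the bias is $O(n^{-p})$.

The case $p=1$ is the plugin estimator. By the proof of Lemma 2, outside an event of exponentially small probability, both $x$ and $\hat X$ stay in a small tube around $X$, while $Z$ and $\hat A$ are bounded. The process $x$ then solves (4) up to a uniform error $O(1/n)$. Gronwall's inequality gives $\sup_t|x_t-\hat X_t|=O(1/n)$. Since $\hat\theta_t=h(x_t)+O(1/n)$, the last claim follows. $\square$

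### A.6. Proof of Proposition 1

The multipliers satisfy $|\omega|=2$, $E\omega=1$ and $E\omega^m=0$ for $m\ge2$. Stop when some $Y^i\le cn$, or when $\tilde X$ leaves a small complex tube around $X$. The first two properties allow us to repeat the martingale bound in Lemma 2, so stopping before $t$ has exponentially small probability.

The function $u_s$ is holomorphic on a slightly larger tube. For small $\delta$, its convergent Taylor series gives

$$
E_\omega\,u_s\big(x+\omega\delta F_j(x)\big)=u_s(x)+\delta V_ju_s(x).
$$

Jumps of type $j$ have intensity $\alpha^j_sY^{\kappa(j)}_{s-}$ and $\delta=1/Y^{\kappa(j)}_{s-}$. By (13), the stopped process $u_s(\tilde X_s)$ is therefore a bounded martingale for large $n$. It starts at $\theta_t$, and ends at $h(\tilde X_t)$ unless it has been stopped. Taking real parts and expectations proves the claim. $\square$

## References

[1] P. C. Ryalen, M. J. Stensrud, and K. Røysland, "Transforming cumulative hazard estimates," *Biometrika*, vol. 105, 2018. arXiv:1710.07422.

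[2] M. J. Stensrud, K. Røysland, and P. C. Ryalen, "On null hypotheses in survival analysis," *Biometrics*, vol. 75, 2019. arXiv:1807.00359.

[3] O. O. Aalen and S. Johansen, "An empirical transition matrix for non-homogeneous Markov chains based on censored observations," *Scandinavian Journal of Statistics*, vol. 5, 1978.

[4] R. D. Gill and S. Johansen, "A survey of product-integration with a view toward application in survival analysis," *Annals of Statistics*, vol. 18, 1990.

[5] W. R. Schucany, H. L. Gray, and D. B. Owen, "On bias reduction in estimation," *Journal of the American Statistical Association*, vol. 66, 1971.

[6] C. S. Withers and S. Nadarajah, "Analytic bias reduction for $k$-sample functionals," arXiv:0903.2889, 2009.

[7] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bulletin de la Société Mathématique de France*, vol. 109, 1981.

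[8] M. Fliess, "Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives," *Inventiones Mathematicae*, vol. 71, 1983.

[9] C. Reutenauer, "The local realization of generating series of finite Lie rank," in *Algebraic and Geometric Methods in Nonlinear Control Theory*, Reidel, 1986.

[10] T. Veeravalli and M. Raginsky, "Revisiting stochastic realization theory using functional Itô calculus," arXiv:2402.10157, 2024.

[11] W. S. Gray, L. A. Duffaut Espinosa, and K. Ebrahimi-Fard, "Discrete-time approximations of Fliess operators," arXiv:1510.07901, 2015.

[12] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems & Control Letters*, vol. 3, 1983.

[13] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics – Theory and Methods*, vol. 18, 1989.

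[14] D. Talay and L. Tubaro, "Expansion of the global error for numerical schemes solving stochastic differential equations," *Stochastic Analysis and Applications*, vol. 8, 1990.

[15] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Annals of Statistics*, vol. 23, 1995.
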